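\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\mathbf{Reg}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\lev}{\mathrm{lev}}
\newcommand{\uf}{\underline{f}}

\title{Online Nonsubmodular Optimization with Unstamped Delayed\\ Bandit Feedback: The Optimal Rate Is $\bar d^{2/5}T^{3/5}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far the regret bounds for online nonsubmodular optimization with delayed bandit feedback can be improved when loss values arrive without time stamps. Yang, Wan and Zhang (2025) proved $(\alpha,\beta)$-regret bounds of $\Oh(n\bar d^{1/3}T^{2/3})$ and $\Oh(n(T^{2/3}+\sqrt{dT}))$, where $n$ is the number of elements, $\bar d$ the average delay and $d$ the maximum delay. They asked for a bound of the second form that depends on the average delay. Their algorithms match each value to the round that produced it. We show that no such bound exists without this information, and we determine the correct exponents. First, for $\beta=1$ and every $\alpha$, any algorithm has regret $\Omega(\alpha\min\{\bar d^{2/5}T^{3/5},\sqrt{dT}\})$, already with two elements and oblivious losses and delays. Second, this rate is attainable for all $\alpha,\beta$, up to a factor $\Oh(n^3\log^2T)$. The exponent $3/5$ comes from the normalization $f_t(\emptyset)=0$. By playing the empty set, the player can pay to silence its current feedback and hear only the delayed values.
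\end{abstract}

\section{Introduction}

Online nonsubmodular optimization \citep{lin} models the repeated selection of a subset whose cost and benefit have only approximate diminishing or increasing returns. In round $t\in[T]$ a player chooses $S_t\subseteq[n]$ and loses $f_t(S_t)=\bar f_t(S_t)-\uf_t(S_t)$. The cost $\bar f_t$ is $\alpha$-weakly DR-submodular, and the benefit $\uf_t$ is $\beta$-weakly DR-supermodular. Exact minimization is intractable, so performance is measured by
\begin{equation}\label{eq:reg}
\Reg_{\alpha,\beta}(T)=\sum_{t=1}^T f_t(S_t)-\sum_{t=1}^T\Big(\tfrac1\alpha\bar f_t(S^\star)-\beta\uf_t(S^\star)\Big),
\qquad S^\star\in\arg\min_{S}\sum_{t=1}^Tf_t(S).
\end{equation}

\citet{yang} consider the case where only the value $f_t(S_t)$ is reported, after a delay $d_t$. They give two algorithms, listed in Table~\ref{tab}. The bound of DBGD-NF depends on the average delay, but multiplies the delay term by the bandit term. The bound of BDBGD-NF adds the two terms, but depends on the maximum delay. They leave open whether both advantages can be had at once, as in a bound $\Oh(n(T^{2/3}+\sqrt{\bar dT}))$.

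The answer depends on a detail of the protocol. Their setup delivers the collection of loss values that are due in the current round. Their bandit algorithms also use the \emph{time stamp} of each value, that is, the round in which it was generated. Their full-information algorithm needs no stamps, since it simply adds the gradients that arrive. With stamps and fixed $n$, known multi-armed bandit algorithms already have regret $\Oh(\sqrt{\bar dT})$ \citep{thune,zs}. We ask what can be achieved from the values alone. This is the situation of a player who sees outcomes, such as purchases, and cannot attribute them to individual decisions.

This problem has a feature that general bandit problems lack. All losses are normalized, so the empty set always returns zero. While the player chooses $\emptyset$, every nonzero value that arrives must be an old one. The player can also insert zeros into its feedback as a mark to be recognized later. Both devices substitute for time stamps, and both cost regret. We determine how much they are worth.

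\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
Time stamps & Result & $(\alpha,\beta)$-regret\\
\midrule
used & DBGD-NF \citep{yang} & $\Oh(n\bar d^{1/3}T^{2/3})$\\
used & BDBGD-NF \citep{yang} & $\Oh(n(T^{2/3}+\sqrt{dT}))$\\
used & \citet{zs}, $2^n$ arms & $\Oh(\sqrt{2^nT}+\sqrt{n\bar dT})$\\
\midrule
none & \citet{cgm}, $2^n$ arms & $\Oh(\sqrt{n2^ndT})$\\
none & \textbf{Theorem \ref{thm:lower}} ($\beta=1$) & $\Omega(\alpha\min\{T,(n\bar d)^{2/5}T^{3/5},\sqrt{ndT}\})$\\
none & \textbf{Theorems \ref{thm:avg} and \ref{thm:max}} & $\Oh(n^3\min\{\bar d^{2/5}T^{3/5},\sqrt{dT}\}\log^2T)$\\
\bottomrule
\end{tabular}
\caption{Bounds for delayed bandit feedback with average delay at most $\bar d$ and maximum delay at most $d$.}\label{tab}
\end{table}

Our contributions are as follows.
\begin{itemize}
\item We prove a lower bound of order $\min\{\bar d^{2/5}T^{3/5},\sqrt{dT}\}$ for unstamped feedback. It rules out a decoupled bound in terms of the average delay, whatever its dependence on $n$. It gives regret $\Omega(T^{3/5})$ even if at most one value is outstanding at any time.
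\item We match the lower bound up to $\Oh(n^3\log^2T)$. Thus the rate $\bar d^{1/3}T^{2/3}$ can be improved to $\bar d^{2/5}T^{3/5}$ without using stamps, and no further. The algorithm falls silent on many time scales, with probabilities that follow the number of outstanding values.
\end{itemize}

\section{Related Work}

We review the results on set functions and on delays that are closest to ours.

\subsection{Submodular and Nonsubmodular Optimization}
\citet{hk} introduced online submodular minimization and obtained $\Oh(nT^{2/3})$ regret under bandit feedback. For submodular losses without delay, bandit convex optimization now gives $\widetilde\Oh(n^{3/2}\sqrt T)$ \citep{bjlr}. \citet{ej} showed that the greedy vectors of the Lov\'asz extension remain approximate subgradients for the nonsubmodular class studied here. \citet{lin} used this fact to bound the $(\alpha,\beta)$-regret, with and without delays, and \citet{yang} improved the dependence on the delays.

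\subsection{Delayed and Anonymous Feedback}
Regret $\Oh(\sqrt{\bar dT})$ is known for delayed gradients \citep{qk} and for a fixed number of arms with stamped feedback \citep{thune,zs}. \citet{rar} obtain an additive term of this order in bandit convex optimization. \citet{lcg} remove the stamps, but still tell the player which arm produced each value.

Fully anonymous feedback was studied by \citet{pike} for stochastic losses and by \citet{cgm} for adversarial ones. The latter prove that the rate is $\sqrt{dT}$ when only the maximum delay is constrained. \citet{wsz} prove a $\widetilde\Omega(T^{2/3})$ lower bound when losses are split into parts whose delays react to the player. In our model each value arrives whole, and the delays are fixed in advance. For this model with an average-delay budget, we know of no earlier published lower bound above $\sqrt{\bar dT}$.

The idea of hiding a small gap under a random level shared by the competing actions comes from \citet{ddkp} and is also used by \citet{wsz}. Here the level cannot be added to the loss of the empty set. That restriction is the main difficulty of our construction.

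\section{Preliminary}

This section fixes the function class and the feedback model.

\subsection{Definitions and Assumptions}
Write $f(i\mid S)=f(S\cup\{i\})-f(S)$, and let $\alpha,\beta\in(0,1]$.

\begin{definition}
A set function $f$ is $\alpha$-weakly DR-submodular if $f(i\mid A)\ge\alpha f(i\mid A')$ whenever $A\subseteq A'$ and $i\notin A'$. It is $\beta$-weakly DR-supermodular if $f(i\mid A')\ge\beta f(i\mid A)$ for all such $A,A',i$.
\end{definition}

We keep the two assumptions of \citet{yang}.

\begin{ass}\label{a1}
$\bar f_t(S)+\uf_t(S)\le L$ for every $t$ and $S$.
\end{ass}
\begin{ass}\label{a2}
Each $\bar f_t$ and $\uf_t$ is nondecreasing and vanishes at $\emptyset$. The former is $\alpha$-weakly DR-submodular and the latter is $\beta$-weakly DR-supermodular.
\end{ass}

By rescaling, we take $L=1$ in all constructions, algorithms and proofs.

\subsection{Lov\'asz Extension}
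A permutation $\pi$ of $[n]$ defines the chain $A_i=\{\pi(1),\dots,\pi(i)\}$, with $A_0=\emptyset$, and the greedy vector $g_{\pi(i)}=f(A_i)-f(A_{i-1})$. For every vector $x$ we use the convention $x_{\pi(0)}=1$ and $x_{\pi(n+1)}=0$. If $f(\emptyset)=0$, summation by parts gives
\begin{equation}\label{eq:abel}
\sum_{i=0}^n(x_{\pi(i)}-x_{\pi(i+1)})f(A_i)=\langle g,x\rangle .
\end{equation}
When $\pi$ sorts $x\in[0,1]^n$ in decreasing order, this quantity is the Lov\'asz extension $f_L(x)$. Under our assumptions $\|g\|_1\le\bar f([n])+\uf([n])\le1$, so $f_L$ is $1$-Lipschitz in the maximum norm.

\begin{lemma}[{\citealp{ej}; \citealp[Proposition 3.1]{lin}}]\label{lem:chain}
Under Assumption \ref{a2}, every greedy vector $g$ of $f=\bar f-\uf$ satisfies $\sum_{i\in A}g_i\le\frac1\alpha\bar f(A)-\beta\uf(A)$ for all $A\subseteq[n]$.
\end{lemma}

\subsection{Problem Setup}
The player knows $T\ge2$, $L$, and integer budgets $1\le\bar d\le d\le T$. An \emph{instance} is fixed before the game. It consists of losses satisfying Assumptions \ref{a1} and \ref{a2}, and integer delays with
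\[
1\le d_t\le d,\qquad \frac1T\sum_{t=1}^Td_t\le\bar d .
\]
At the end of round $t$ the player receives the multiset of values $f_s(S_s)$ with $s+d_s-1=t$. It is told neither $s$ nor $S_s$. We call this \emph{unstamped feedback}.

The \emph{backlog} after round $t$ is $\sigma_t=|\{s\le t:s+d_s-1>t\}|$. The player learns it by counting arrivals. It does not depend on the decisions, and
\begin{equation}\label{eq:backlog}
\sum_{t\ge1}\sigma_t=\sum_{t=1}^T(d_t-1)\le\bar dT .
\end{equation}

\section{Main Results}

We describe the hard instances first and then the matching algorithms. All proofs are in the appendices.

\subsection{Lower Bound}\label{sec:lower}

The construction has two elements and two kinds of rounds.
\begin{itemize}
\item A \emph{reward round} with bits $a_t\le b_t$ in $\{0,1\}$ has $\bar f_t\equiv0$ and
\[
\uf_t(\emptyset)=\uf_t(\{2\})=0,\qquad \uf_t(\{1\})=a_t,\qquad \uf_t(\{1,2\})=b_t .
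\]
\item A \emph{cost round} has $\bar f_t(S)=\kappa\one(2\in S)$ and $\uf_t\equiv0$. We set $a_t=b_t=0$ in such a round.
\end{itemize}
In both cases $\bar f_t$ is modular and $\uf_t$ is supermodular, and the assumptions hold for all $\alpha,\beta$.

Fix integers $m,B,M\ge1$ and $\delta\in(0,1/4]$, and put $\kappa=\alpha\delta/24$. There are two \emph{worlds}, $w\in\{0,1\}$. The game has $M$ epochs. Each epoch has two halves, each half has $B$ slots, and each slot has $m$ rounds. Let
\[
u_\theta(v)=v+\theta v(1-v).
\]
For every epoch, draw the following independently:
\begin{itemize}
\item a uniformly random type, which is plain, cost or gain;
\item indices $I,J$, uniform on $[B]$;
\item a level $\Theta$ with density $\nu(\theta)=4\cos^2(2\pi\theta)$ on $[-1/4,1/4]$;
\item variables $V_1,\dots,V_B$ and one variable $\xi_t$ per round, all uniform on $[0,1]$.
\end{itemize}
Put $U_j=u_\Theta(V_j)$. The three types are as follows.

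\smallskip
\noindent\textbf{Plain.} All rounds are reward rounds. In the first half $a_t=b_t=1$. In slot $j$ of the second half $a_t=b_t=\one(\xi_t\le U_j)$. The values of each slot arrive together in its last round.

\smallskip
\noindent\textbf{Cost.} As in a plain epoch, except that slot $I$ of the first half consists of cost rounds. Their values arrive in the last round of the epoch.

\smallskip
\noindent\textbf{Gain.} As in a plain epoch, with two changes. Slot $I$ of the first half has bits
\[
a_t=\one\big(\xi_t\le u_\Theta(V_J)\big),\qquad b_t=\one\big(\xi_t\le u_{\Theta+w\delta}(V_J)\big),
\]
and its values arrive in the last round of slot $J$ of the second half. That slot has bits $a_t=b_t=0$, and its own values arrive in the last round of the epoch.

\smallskip
Element $2$ is harmful in world $0$ and useful in world $1$, and regret of order $\delta mM$ is at stake. The evidence in a gain epoch is a shift of size $\delta$ in one unknown slot out of $B$. This looks like a shift of $\delta/B$ in the unknown level $\Theta$, so it carries information of order $\delta^2/B^2$. A silent slot costs about $m$ and coincides with $I$ or $J$ with probability $1/B$, so it yields about $\delta^2/B$. With $\delta\approx1/B$ and $M\approx B^4$, neither method identifies the world at an affordable price. Then $T\approx mB^5$, and the regret is about $mB^3\approx m^{2/5}T^{3/5}$. The following theorem shows that no other strategy does better.

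\begin{theorem}\label{thm:lower}
There is a universal constant $c>0$ with the following property. Let $\alpha\in(0,1]$, $\beta=1$, $n\ge2$ and $2\le\bar d\le d\le T$. For every randomized algorithm with unstamped feedback, some instance has
\[
\E[\Reg_{\alpha,1}(T)]\ge c\,\alpha L\min\big\{T,\ (n\bar d)^{2/5}T^{3/5},\ \sqrt{ndT}\big\}.
\]
\end{theorem}

\begin{remark}
Take $n=2$ and $d=T$. If $\bar d=\omega(T^{1/6})$ and $\bar d=o(T)$, the lower bound is of larger order than $T^{2/3}+\sqrt{\bar dT}$. So any algorithm that answers the question of \citet{yang} for all $\alpha,\beta$ must use more than the values. Moreover, $\sqrt{dT}$ cannot be lowered for any $d\le\bar d^{4/5}T^{1/5}$, even when the average delay is far smaller than $d$.
\end{remark}

\begin{remark}
The upper bounds of \citet{yang} and ours are uniform in $\alpha,\beta$, so the case $\beta=1$ limits every bound of that kind. Since $\Reg_{\alpha,\beta}\ge\Reg_{\alpha,1}-(1-\beta)LT$, Theorem \ref{thm:lower} persists while $(1-\beta)LT$ is at most half its right-hand side. We do not claim it for a fixed $\beta<1$.
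\end{remark}

\begin{example}
Let $n=2$, $\beta=1$ and $d=T$. For $\bar d=2$, the hard instances have $\sigma_t\le1$ in every round. The regret is $\Oh(\sqrt T)$ with stamps and $\Omega(T^{3/5})$ without them. For $\bar d=T^{1/3}$, the two rates are $\Oh(T^{2/3})$ and $\Omega(T^{11/15})$, while the bound of DBGD-NF is $\Oh(T^{7/9})$.
\end{example}

\subsection{Matching Result for the Average Delay}

The algorithm repeats a decision over a block of rounds and credits it with the values that arrive in the block. This misses the values that cross a block boundary. We estimate those separately, by occasionally playing a test set and then listening with $\emptyset$.

\paragraph{The base learner.}
The one-point estimator of \citet{hk} has variance inversely proportional to the exploration rate, which is too large for our purpose. We perturb the chain at random and reweight the estimate, in the spirit of the kernel method of \citet{ble}. To keep the state small, we run entropic mirror descent on the local marginals of \citet{sa}.

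For $\tau\in[n]^3$, let $p_\tau$ be a distribution on the $0/1$ assignments $y$ of the coordinates that occur in $\tau$. Let $\mathcal P$ be the polytope of families $p=(p_\tau)$ whose marginals agree on shared coordinates. Every function $F$ of at most three coordinates then has a well-defined mean $p[F]$. An \emph{estimate} is a family $\ell=(\ell_\tau)$, where $\ell_\tau$ is a function of the coordinates in $\tau$. We write
\[
\ell(y)=\sum_\tau\ell_\tau(y),\qquad p[\ell]=\sum_\tau p[\ell_\tau],\qquad \KL(q\|p)=\sum_\tau\KL(q_\tau\|p_\tau).
\]
The operation $\textsc{Step}(\ell)$ replaces $p$ by the minimizer of $\eta\,q[\ell]+\KL(q\|p)$ over $q\in\mathcal P$. This is a convex program of size polynomial in $n$, which we take to be solved exactly.

For $\mu\in(0,1/2]$, the operation $\textsc{Sample}(p,\mu)$ draws $z$ uniformly from $[-1,1]^n$ and sets
\begin{equation}\label{eq:x}
\gamma_l(y)=1+z_l\,(y_l-p[y_l]),\qquad x_a=\frac1n\sum_{l=1}^np[y_a\gamma_l].
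\end{equation}
Since $0\le\gamma_l\le2$ and $p[\gamma_l]=1$, we have $x\in[0,1]^n$. Let $\pi$ sort $x$ in decreasing order, and put $\lambda_i=x_{\pi(i)}-x_{\pi(i+1)}$. Draw $i\in\{0,\dots,n\}$ with probability $w_i=(1-\mu)\lambda_i+\mu/(n+1)$. Return the set $A_i$ and the estimate
\begin{equation}\label{eq:phi}
\phi(y)=\sum_{l=1}^n\frac{(y_{\pi(i)}-y_{\pi(i+1)})\,\gamma_l(y)}{n\,w_i}.
\end{equation}
Its $l$-th summand is stored at the triple $(\pi(\max\{i,1\}),\pi(\min\{i+1,n\}),l)$.

\paragraph{When to listen.}
Let $K$ and $H\ge2K$ be powers of two. Time is cut into epochs of $H$ rounds and blocks of $K$ rounds. Each epoch is also cut into \emph{windows} of a common random length. A window $W$ has a left half $W^-$ for testing and a right half $W^+$ for listening.

We would like to test a window with probability proportional to the backlog at its midpoint. That backlog is not yet known when the test must begin. We therefore group rounds by their \emph{level} $\lev(t)$, the smallest power of two that is at least $\sigma_{t-1}+1$. A window tests a single level $\theta_W$ and is silent at higher levels. Let $\sigma_W$ be the backlog at the end of $W^-$, and put
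\[
s_W=\begin{cases}\min\{\theta_W,\sigma_W\}&\text{if $W^-$ contains a round of level $\theta_W$,}\\0&\text{otherwise.}\end{cases}
\]
At most $s_W$ nonzero values can then be heard in $W^+$, and we listen with probability $s_W/(2H)$. There are $G_0=\log_2(H/K)$ window lengths and $G=\log_2(4H)$ levels. Accordingly, the importance weight is $\omega_W=2HG_0G/s_W$ if we listen in $W$, and $\omega_W=0$ otherwise. Algorithm \ref{alg} gives the details.

\begin{algorithm}[t]
\caption{Listening mirror descent for nonsubmodular functions (LMD-NF)}\label{alg}
\begin{algorithmic}[1]
\REQUIRE block length $K$, epoch length $H$, learning rate $\eta$
\STATE Let every $p_\tau$ be uniform
\STATE Prepend a uniformly random number in $\{0,\dots,H-1\}$ of virtual rounds with $f_t\equiv0$, $d_t=1$
\FOR{each epoch}
\STATE If the current backlog exceeds $H$, play $\emptyset$ throughout and go to the next epoch
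\STATE Draw the window length $U$ uniformly from $\{2K,4K,\dots,H\}$
\STATE For each window $W$, independently draw $\theta_W$ uniformly from $\{1,2,4,\dots,2H\}$, $V_W$ uniformly from $[0,2H]$, and $(R_W,\phi_W)\sim\textsc{Sample}(p,1/2)$
\FOR{each block $j$ of the epoch}
\STATE Set $\mu_j=4\eta(K+\text{current backlog})$ and draw $(P_j,\phi_j)\sim\textsc{Sample}(p,\mu_j)$
\STATE In each round $t$ of the block, with $W$ the window containing $t$, play
\[
S_t=\begin{cases}
R_W&\text{if }t\in W^-\text{ and }V_W<\theta_W=\lev(t),\\
\emptyset&\text{if }t\in W^-\text{ and }V_W<\theta_W<\lev(t),\\
\emptyset&\text{if }t\in W^+\text{ and }V_W<s_W\quad\text{(listening)},\\
P_j&\text{otherwise}\quad\text{(a \emph{regular} round)}
\end{cases}
\]
\STATE $\textsc{Step}(Y_j\phi_j)$, where $Y_j$ is the sum of the values that arrived during the block
\ENDFOR
\STATE $\textsc{Step}(\sum_W\omega_WY_W\phi_W)$, where $Y_W$ is the sum of the values that arrived during $W^+$
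\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:avg}
Let $K$ and $H/2$ be the smallest powers of two that are at least $\bar d^{4/5}T^{1/5}$ and $\bar d^{3/5}T^{2/5}$, respectively, and let $\eta=K/(8G^2H^2)$. For all $\alpha,\beta\in(0,1]$ and every instance, LMD-NF satisfies
\[
\E[\Reg_{\alpha,\beta}(T)]=\Oh\big(Ln^3\,\bar d^{2/5}T^{3/5}\log^2T\big).
\]
\end{theorem}

\begin{remark}
Up to logarithms, this improves the rate of DBGD-NF by the factor $(T/\bar d)^{1/15}$, with weaker feedback but a higher power of $n$. The algorithm does not need to know $\alpha$, $\beta$ or $d$.
\end{remark}

\subsection{Matching Result for the Maximum Delay}

When $d$ is small, listening is unnecessary. Repeating each decision for $d$ rounds suffices, as in \citet{cgm}.

\begin{theorem}\label{thm:max}
There is an algorithm with unstamped feedback such that, for all $\alpha,\beta\in(0,1]$ and every instance, $\E[\Reg_{\alpha,\beta}(T)]=\Oh(Ln^3\sqrt{dT}\log T)$.
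\end{theorem}

Running the better of the two algorithms gives the following characterization.

\begin{cor}
Fix $n\ge2$ and $\alpha\in(0,1]$, and let $\beta=1$. For all $2\le\bar d\le d\le T$, the minimax regret with unstamped feedback is $L\min\{\bar d^{2/5}T^{3/5},\sqrt{dT}\}$ up to a factor $\Oh(\log^2T)$.
\end{cor}

\section{Conclusion and Future Work}

We have determined, up to logarithms, how the worst-case regret depends on the horizon and on both delay budgets when bandit values carry no time stamps. The maximum delay governs the regret up to $d=\bar d^{4/5}T^{1/5}$. Beyond that point listening with the empty set becomes worthwhile, and the rate is $\bar d^{2/5}T^{3/5}$.

The optimal dependence on $n$ remains open, as does the rate for a fixed $\beta<1$. Our algorithm also counts arrivals. If only the sum of the arriving values is shown, Theorem \ref{thm:lower} still applies, but we do not know whether it is tight.

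\appendix

\section{Proof of Theorem \ref{thm:lower}}

We use the notation of Section \ref{sec:lower}. The letter $C$ denotes a universal constant that may change from line to line.

\subsection{Two Lemmas on Binomial Laws}

The first lemma handles a player who mixes $\{1\}$ and $\{1,2\}$ within a slot. Its proof uses the Krawtchouk expansion, as in \citet{roos}.

\begin{lemma}\label{lem:pb}
Let $p\in(0,1)$ and $0<\delta\le1/4$. Let $X_1,\dots,X_k$ be independent Bernoulli variables with means $p+\epsilon_i$, where $\sum_i\epsilon_i=0$ and $\epsilon_i^2\le\delta^2p(1-p)$. Then the law $Q$ of $\sum_iX_i$ satisfies $\KL(Q\|\Bin(k,p))\le9\delta^4$.
\end{lemma}

\begin{proof}
Put $c_i=\epsilon_i/\sqrt{p(1-p)}$ and $Z_i=(X_i-p)/\sqrt{p(1-p)}$. Let $e_r$ be the $r$-th elementary symmetric polynomial. Relative to i.i.d.\ Bernoulli$(p)$ variables, the vector $X$ has likelihood ratio $\prod_i(1+c_iZ_i)$. The likelihood ratio of the sum is the average of this over permutations, which is $\sum_re_r(c)e_r(Z)/\binom kr$. Under the i.i.d.\ law the $e_r(Z)$ are orthogonal, with second moments $\binom kr$. Since $e_1(c)=0$,
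\[
\KL(Q\|\Bin(k,p))\le\chi^2(Q\|\Bin(k,p))=\sum_{r=2}^ke_r(c)^2\Big/\binom kr .
\]
For complex $z$, the identity $\sum_ic_i=0$ gives $|\prod_i(1+c_iz)|^2\le\exp(k\delta^2|z|^2)$. Cauchy's estimate on the circle $|z|^2=r/(k\delta^2)$ yields $e_r(c)^2\le(\mathrm ek\delta^2/r)^r$. As $\binom kr\ge(k/r)^r$, the sum is at most $\sum_{r\ge2}(\mathrm e\delta^2)^r\le9\delta^4$.
\end{proof}

The second lemma shows that a few silent rounds barely change the law of a slot. For $h\in C^1[0,1]$, define
\[
Q_k^h(r)=\int_0^1\binom krx^r(1-x)^{k-r}h(x)\,dx\quad(0\le r\le k),\qquad Q_k^h(r)=0\quad(r>k).
\]

\begin{lemma}\label{lem:smooth}
For $0\le k\le m$, we have $\|Q_k^h-Q_m^h\|_1\le(2\|h\|_\infty+\|h'\|_\infty)(m-k)/m$.
\end{lemma}

\begin{proof}
Take $m+1$ independent uniform variables on $[0,1]$, and let $X_{r,k}$ be the $(r+1)$-th smallest of the first $k+1$. For $r\le k$ we have $Q_k^h(r)=\E h(X_{r,k})/(k+1)$. Also $X_{r,m}\le X_{r,k}$, so
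\[
\E|X_{r,k}-X_{r,m}|=\frac{r+1}{k+2}-\frac{r+1}{m+2}\le\frac{m-k}m .
\]
The terms with $r\le k$ therefore contribute at most $\|h'\|_\infty\frac{m-k}m+\|h\|_\infty\frac{m-k}{m+1}$. Those with $r>k$ contribute at most $\|h\|_\infty\frac{m-k}{m+1}$.
\end{proof}

For $|\theta|\le1/2$ and uniform $V$, the variable $u_\theta(V)$ has density
\[
\rho_\theta(x)=\big((1+\theta)^2-4\theta x\big)^{-1/2}\in[2/3,2],\qquad x\in[0,1].
\]
This function is smooth on the compact rectangle $[-\frac12,\frac12]\times[0,1]$. All its derivatives used below are therefore bounded by universal constants.

\subsection{What the Player Sees}

Our bounds hold for every deterministic player, and hence on average for randomized ones. We help the player by announcing the type of each epoch when it ends.

No value arrives before the last round of a slot. So all decisions in a slot are determined before it begins. In the first half, the player learns only whether the values of some slot fail to arrive. This reveals $I$ and that the epoch is not plain. Two facts follow, given the history before the epoch.
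\begin{itemize}
\item[(F1)] If the epoch is not plain and $I=i$, the decisions in slot $i$ of the first half are those the player would make there in a plain epoch.
\item[(F2)] The history of the first half has the same law in cost and gain epochs. It is independent of $\Theta$, $J$, the $V_j$ and the $\xi_t$.
\end{itemize}

In slot $I$ of the first half, let $k$ count the rounds with $1\in S_t$, and let $k'\le k$ count those with $S_t=\{1,2\}$. In slot $j$ of the second half, let $k_j$ count the rounds with $1\in S_t$. At the end of that slot the player receives $m$ values in $\{0,-1\}$. Let $N_j$ of them equal $-1$. The extra values delivered at the end of a cost or gain epoch are determined by the type and the player's decisions, so they carry no further information.

Given the latent variables $\Theta,J,V_1,\dots,V_B$ and the past, $N_j\sim\Bin(k_j,U_j)$. The only exception is slot $J$ of a gain epoch, where $N_J$ is a sum of two independent binomials:
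\begin{equation}\label{eq:NJ}
N_J\sim\Bin\big(k-k',u_\Theta(V_J)\big)+\Bin\big(k',u_{\Theta+w\delta}(V_J)\big).
\end{equation}

Let $\Pb_0$ and $\Pb_1$ be the laws of the whole transcript in the two worlds. Define an auxiliary law $\Pb_*$ by replacing \eqref{eq:NJ} with
\[
N_J\sim\Bin\big(k,u_{\Theta+s}(V_J)\big),\qquad s=\delta k'/k\quad(s=0\text{ if }k=0).
\]
Since $u_\theta$ is affine in $\theta$, the number $p=u_{\Theta+s}(V_J)$ is the average of the $k$ success probabilities in \eqref{eq:NJ} for $w=1$. Each of them is within $\delta V_J(1-V_J)$ of $p$. Moreover,
\[
p(1-p)\ge V_J(1-V_J)/4\ge V_J^2(1-V_J)^2 .
\]
Apply Lemma \ref{lem:pb} conditionally on the latent variables. The chain rule and data processing give
\begin{equation}\label{eq:kl1}
\KL(\Pb_1\|\Pb_*)\le9M\delta^4 .
\end{equation}

\subsection{The Information in One Epoch}

Fix a history up to the middle of an epoch that is not plain. Then $k$ and $k'$ are fixed. Each $k_j$ is a function of $N_1,\dots,N_{j-1}$, and it is the same function for both remaining types. Let $\E^c$ be the conditional expectation in a cost epoch, and $\E^g$ that in a gain epoch of world $0$. We measure the player's silence by
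\[
\zeta=\frac{m-k}m+\frac1B\sum_{j=1}^B\E^c\Big[\frac{m-k_j}m\Big].
\]

\begin{lemma}\label{lem:epoch}
Let $\mathcal L_0$ and $\mathcal L_*$ be the conditional laws of $N=(N_1,\dots,N_B)$ in a gain epoch under $\Pb_0$ and $\Pb_*$. Then $\KL(\mathcal L_0\|\mathcal L_*)\le C\delta^2(B^{-2}+\delta^2+\zeta)$.
\end{lemma}

\begin{proof}
The two experiments differ only in whether $U_J$ has density $\rho_\Theta$ or $\rho_{\Theta+s}$. Hence
\[
\Lambda:=\frac{d\mathcal L_*}{d\mathcal L_0}=\E^g\Big[\frac{\rho_{\Theta+s}(U_J)}{\rho_\Theta(U_J)}\,\Big|\,N\Big]\in[1/3,3].
\]
On this interval $-\ln x\le1-x+C(x-1)^2$, so the divergence is at most $C\,\E^g(\Lambda-1)^2$. Let $\psi_j=\partial_\theta\ln\rho_\theta(U_j)|_{\theta=\Theta}$ and $\bar\psi=\frac1B\sum_j\psi_j$. These variables are bounded. Taylor's theorem gives
\[
\Lambda-1=s\,\E^g[\bar\psi\mid N]+sF(N)+\Oh(s^2),\qquad F(N)=\E^g[\psi_J-\bar\psi\mid N].
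\]
We set $F=0$ outside the support of $\mathcal L_0$. As $s\le\delta$, it suffices to bound the second moments of $\E^g[\bar\psi\mid N]$ and $F(N)$ by $CB^{-2}$ and $C\zeta$.

\emph{The average score.} We integrate by parts, as in the van Trees inequality \citep{gl}. The density $\nu$ vanishes at its endpoints, so $\int\partial_\theta\big(\nu(\theta)\prod_j\rho_\theta(U_j)\big)d\theta=0$. This says that
\[
B\,\E^g[\bar\psi\mid U]=-\E^g[\nu'(\Theta)/\nu(\Theta)\mid U],\qquad U=(U_1,\dots,U_B).
\]
Given $U$, the vector $N$ is independent of $\Theta$. So the identity also holds when we condition on $N$. By Jensen's inequality,
\[
\E^g\big(\E^g[\bar\psi\mid N]\big)^2\le B^{-2}\int\frac{(\nu')^2}{\nu}=16\pi^2B^{-2}.
\]

\emph{The remainder.} We have $\E^gF^2=\E^g[F(N)(\psi_J-\bar\psi)]$. In a cost epoch $J$ is independent of $(\Theta,U,N)$, so $\E^c[F(N)(\psi_J-\bar\psi)]=0$. We claim that for all $i,j\in[B]$ and all $\theta$,
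\begin{equation}\label{eq:swap}
\big|\E^g[F\psi_i\mid\Theta=\theta,J=j]-\E^c[F\psi_i\mid\Theta=\theta]\big|
\le C\Big(\frac{m-k}m+\E^c\Big[\frac{m-k_j}m\,\Big|\,\Theta=\theta\Big]\Big).
\end{equation}
Using \eqref{eq:swap} for $i=j$ and for the average over $i$, and then averaging over $j$ and $\theta$, gives $\E^gF^2\le C\zeta$.

To prove \eqref{eq:swap}, put $h_i=\partial_\theta\rho_\theta$ and $h_l=\rho_\theta$ for $l\ne i$. Integrating out the independent variables $U_l$ gives
\[
\E^c[F\psi_i\mid\Theta=\theta]=\sum_NF(N)\prod_{l=1}^BQ^{h_l}_{k_l}(N_l).
\]
The other expectation is the same sum with $k$ in place of $k_j$ in the $j$-th factor. In the difference of the two sums, bound $|F|$ by $C$. If $i\neq j$, also bound $|Q_{k_i}^{h_i}|$ by $CQ_{k_i}^{\rho_\theta}$. All factors except the $j$-th are now probability mass functions. Summing over $N_B,\dots,N_{j+1}$ in that order gives one. By Lemma \ref{lem:smooth}, summing over $N_j$ then gives
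\[
\|Q_k^{h_j}-Q_{k_j}^{h_j}\|_1\le C\,\frac{(m-k)+(m-k_j)}m .
\]
The remaining factors form the law of $(N_1,\dots,N_{j-1})$ in a cost epoch given $\Theta=\theta$. This proves \eqref{eq:swap}.
\end{proof}

Under $\Pb_0$ and $\Pb_*$, the type and the first half have the same conditional law. So does $N$ in plain and cost epochs. Let $\mathcal Z$ be the sum of $\zeta$ over the gain epochs. The chain rule gives
\begin{equation}\label{eq:kl0}
\KL(\Pb_0\|\Pb_*)\le C\delta^2\big(MB^{-2}+M\delta^2+\E_0\mathcal Z\big).
\end{equation}

\subsection{Regret in the Two Worlds}

Let $\mathcal R_w$ be the expected $(\alpha,1)$-regret in world $w$. Let $X\in[0,mM]$ be the sum of $k'$ over the gain epochs. It is a function of the transcript.

\emph{World $0$.} Here $a_t=b_t$. The set $\{1\}$ minimizes the total loss, and every minimizer has zero total cost. The regret is therefore $\sum_t\big(a_t\one(1\notin S_t)+\bar f_t(S_t)\big)$, a sum of nonnegative terms. We use three groups of them.
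\begin{itemize}
\item By (F2), the cost rounds contribute at least $\kappa\,\E_0X$.
\item By (F1) and the uniformity of $I$, the first halves of plain epochs contribute $B\,\E_0\sum_{\rm gain}(m-k)$.
\item In slot $j$ of the second half of a cost epoch, $a_t$ has mean $\frac12+\frac\Theta6\ge\frac13$ given $\Theta$ and the history before the slot. By (F2), these slots contribute at least $\frac13\E_0\sum_{\rm gain}\sum_j\E^c[m-k_j]$.
\end{itemize}
Consequently,
\begin{equation}\label{eq:R0}
\mathcal R_0\ge\kappa\,\E_0X+\frac{Bm}3\,\E_0\mathcal Z .
\end{equation}

\emph{World $1$.} Let $\mathcal C=\sum_t\bar f_t(\{1,2\})$, which has mean $\kappa mM/3$. The benchmark in \eqref{eq:reg} is
\[
\sum_tf_t(S^\star)+\Big(\frac1\alpha-1\Big)\sum_t\bar f_t(S^\star)
\le\sum_tf_t(\{1,2\})+\Big(\frac1\alpha-1\Big)\mathcal C=\frac{\mathcal C}\alpha-\sum_tb_t .
\]
So the regret is at least $\sum_t(b_t-a_t)\one(S_t\ne\{1,2\})-\mathcal C/\alpha$. In slot $I$ of a gain epoch, $b_t-a_t$ has mean $\delta/6$ and is independent of the decisions. Thus
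\begin{equation}\label{eq:R1}
\mathcal R_1\ge\frac\delta6\Big(\frac{mM}3-\E_1X\Big)-\frac{\delta mM}{72}=\frac\delta6\Big(\frac{mM}4-\E_1X\Big).
\end{equation}
Since $\E_1X\le mM/3$, we always have $\mathcal R_1\ge-\delta mM/72$.

\subsection{Choice of Parameters}

For a small universal constant $c_0\le1/4$, set
\[
m=\lfloor\bar d/2\rfloor,\qquad B=\big\lfloor\min\{d/\bar d,(T/\bar d)^{1/5}\}\big\rfloor,\qquad
M=\lfloor T/(B\bar d)\rfloor,\qquad\delta=c_0B/\sqrt M .
\]
Then $m,B\ge1$ and $M\ge B^4$, so $\delta\le c_0/B$. The epochs occupy $2BmM\le T$ rounds. The remaining rounds get $f_t\equiv0$ and $d_t=1$.

Every value arrives within its epoch, so $d_t\le2Bm\le d$. The backlog consists of at most one postponed slot and at most $m-1$ values of the current slot. By the identity in \eqref{eq:backlog}, the average delay is at most $2m\le\bar d$. Every realization is therefore a valid instance.

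Suppose first that $\mathcal R_0\le\kappa mM/12$. By \eqref{eq:R0},
\[
\E_0X\le mM/12,\qquad \E_0\mathcal Z\le\delta M/B\le M/B^2 .
\]
Both \eqref{eq:kl1} and \eqref{eq:kl0} are then at most $C\delta^2M/B^2=Cc_0^2$. For small enough $c_0$, Pinsker's inequality and the triangle inequality put $\Pb_0$ and $\Pb_1$ within total variation distance $1/12$. Hence $\E_1X\le mM/6$, and \eqref{eq:R1} gives $\mathcal R_1\ge\delta mM/72$. Also $\mathcal R_0\ge0$.

Otherwise $\mathcal R_0>\kappa mM/12$ and $\mathcal R_1\ge-\delta mM/72$. In both cases,
\[
\mathcal R_0+\frac\alpha8\mathcal R_1\ge\frac{\alpha\delta mM}{576}.
\]
Using $m\ge\bar d/3$, and $\lfloor x\rfloor\ge x/2$ for $x\ge1$, we have
\[
\delta mM=c_0mB\sqrt M\ge\frac{c_0}6\min\{\bar d^{2/5}T^{3/5},\sqrt{dT}\}.
\]
Choose the world with probabilities proportional to $1$ and $\alpha/8$. Under this distribution over instances, every algorithm has expected regret $\Omega(\alpha\min\{\bar d^{2/5}T^{3/5},\sqrt{dT}\})$. This argument used $\bar d\le T$ and $\bar d\le d$, but not $d\le T$.

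For general $n$, let $q=\min\{\lfloor n/2\rfloor,\lfloor T/\bar d\rfloor\}$. Run $q$ independent copies one after another, on disjoint pairs of elements, each with horizon $\lfloor T/q\rfloor\ge\bar d$. Pad with zero rounds as before. Any minimizer of the total loss restricts to a minimizer on each pair, so the regrets of the copies add. The bound above applies to each copy conditionally on the earlier ones. The total is
\[
\Omega\big(\alpha\min\{(q\bar d)^{2/5}T^{3/5},\sqrt{qdT}\}\big),
\]
which has the claimed order. Some realization attains at least this expectation. \qed

\section{Properties of the Base Learner}

Let $y^\star$ be the indicator vector of $S^\star$, and put
\[
h_t=\min\big\{1,\ \tfrac1\alpha\bar f_t(S^\star)-\beta\uf_t(S^\star)\big\}\in[-1,1].
\]
The regret is at most $\sum_t(f_t(S_t)-h_t)$. By Lemma \ref{lem:chain} and $\|g\|_1\le1$, every greedy vector $g$ of $f_t$ satisfies $\langle g,y^\star\rangle\le h_t$. With $x$ as in \eqref{eq:x}, define
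\[
\Psi_t(p)=\E_z[(f_t)_L(x)],\qquad r_t(p)=\Psi_t(p)-h_t .
\]
We use the norms $\|\ell\|_p^2=\sum_\tau p[\ell_\tau^2]$ and $\|p-q\|=\max_\tau\|p_\tau-q_\tau\|_1$. The next lemma is the standard analysis of entropic mirror descent.

\begin{lemma}\label{lem:md}
Start from the uniform state $p^1$, and let $p^{i+1}$ result from $p^i$ by $\textsc{Step}(\ell^i)$. Suppose every component of every $\ell^i$ is bounded by $1/\eta$ in absolute value. Then
\[
\sum_i\big(p^i[\ell^i]-\ell^i(y^\star)\big)\le\frac{3n^3}\eta+\eta\sum_i\|\ell^i\|_{p^i}^2,
\qquad\|p^{i+1}-p^i\|\le\sqrt2\,\eta\|\ell^i\|_{p^i}.
\]
\end{lemma}

\begin{proof}
The state $p^{i+1}$ is the Bregman projection of $p^i\exp(-\eta\ell^i)$ onto $\mathcal P$ for the unnormalized relative entropy. The Pythagorean inequality, together with $\exp(-x)-1\le-x+x^2$ for $|x|\le1$, gives for every $q\in\mathcal P$
\[
\KL(q\|p^{i+1})\le\KL(q\|p^i)+\eta q[\ell^i]-\eta p^i[\ell^i]+\eta^2\|\ell^i\|_{p^i}^2 .
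\]
For the first claim, let $q$ be the point mass at $y^\star$ and telescope, using $\KL(q\|p^1)\le n^3\ln8$. For the second, take $q=p^i$ and apply Pinsker's inequality.
\end{proof}

\begin{lemma}\label{lem:sample}
Let $(S,\phi)\sim\textsc{Sample}(p,\mu)$ and $\Gamma=p[\phi]-\phi(y^\star)$. For every $t$:
\begin{itemize}
\item[(a)] $\phi$ has at most $n$ nonzero components, each bounded by $4/\mu$ in absolute value;
\item[(b)] $\E\Gamma=0$ and $\E[f_t(S)\Gamma]\ge r_t(p)$;
\item[(c)] $|\E f_t(S)-\Psi_t(p)|\le2\mu$, and $|\Psi_t(p)-\Psi_t(q)|\le2\|p-q\|$ for all $q\in\mathcal P$;
\item[(d)] $\E\|\phi\|_p^2\le96n^2\ln(1+n/\mu)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Use $|\gamma_l|\le2$ and $w_i\ge\mu/(n+1)$ in \eqref{eq:phi}.

(b) By \eqref{eq:x}, $p[\phi]=\lambda_i/w_i$. Given $z$, the mean of $p[\phi]$ is therefore $1$, and the mean of $f_t(S)p[\phi]$ is $(f_t)_L(x)$. Let $\bar\gamma=\frac1n\sum_l\gamma_l(y^\star)$. It is nonnegative and has mean $1$. Given $z$, the mean of $\phi(y^\star)$ telescopes to $\bar\gamma$. By \eqref{eq:abel}, the mean of $f_t(S)\phi(y^\star)$ is $\bar\gamma\langle g,y^\star\rangle\le\bar\gamma h_t$. Now average over $z$.

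(c) The first bound follows from $|f_t|\le1$. For the second, write
\[
x_a=p[y_a]+\frac1n\sum_lz_l\big(p[y_ay_l]-p[y_a]p[y_l]\big).
\]
Each probability here changes by at most $\frac12\|p-q\|$ when $p$ is replaced by $q$. So $x_a$ changes by at most $2\|p-q\|$, and $(f_t)_L$ is $1$-Lipschitz.

(d) Regard the constants $1$ and $0$ as two further coordinates of $x$ and $y$. For a pair $a,b$, let $v_{ab}=p[(y_a-y_b)^2]$. Averaging over $i$ and using $\mu\le1/2$ gives
\[
\E\|\phi\|_p^2\le\frac4n\sum_{\{a,b\}}\E_z\frac{v_{ab}}{|x_a-x_b|/2+\mu/(n+1)} .
\]
There are at most $3n^2$ pairs. It suffices to bound each term by $8n\ln(1+n/\mu)$.

Fix a pair with $v_{ab}>0$. Put $\epsilon=p[y_a-y_b]$ and $c_l=p[(y_a-y_b)(y_l-p[y_l])]$, so that $c_l=0$ for a constant coordinate. Let $c=\max_l|c_l|$. Then
\[
x_a-x_b=\epsilon+\frac1n\sum_{l=1}^nc_lz_l,\qquad v_{ab}=\epsilon^2+c_a-c_b\le|\epsilon|+2c .
\]
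If $c\le|\epsilon|/2$, then $|x_a-x_b|\ge|\epsilon|/2$ and $v_{ab}\le2|\epsilon|$, so the term is at most $8$. Otherwise $v_{ab}\le4c$. In that case $x_a-x_b\in[-1,1]$ has density at most $n/(2c)$, and the term is at most
\[
4c\cdot\frac n{2c}\cdot2\int_0^1\frac{du}{u/2+\mu/(n+1)}\le8n\ln(1+n/\mu).\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:avg}}

Put $D=\bar dT$ and $\Phi=\bar d^{2/5}T^{3/5}$. We may assume $n\le T$, since the regret is always at most $2T$. The parameters satisfy $\bar d\le K$, $2K\le H\le4T$, $G_0\le G=\Theta(\log T)$, and
\begin{equation}\label{eq:par}
KT=\Theta(\Phi^2),\qquad HD/K=\Theta(\Phi^2),\qquad D/H=\Theta(\Phi),\qquad1/\eta=\Theta(G^2\Phi).
\end{equation}
For the analysis, complete the last epoch with virtual rounds. There are then $\Oh(T)$ rounds, and $\sum_t\sigma_t\le D$ still holds.

Because of the random initial shift, a given round ends a block with probability at most $1/K$. It ends an epoch with probability at most $1/H$. For each length $U$, it ends the left half of an aligned interval of that length with probability at most $1/U$. Therefore
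\begin{equation}\label{eq:shift}
\E\sum_{\text{block ends }t}\sigma_t\le\frac DK,\qquad
\E\sum_{\text{epoch ends }t}\sigma_t\le\frac DH,\qquad
\E\sum_{\text{aligned }W:\,|W|=U}\sigma_W\le\frac DU .
\end{equation}

Call an epoch \emph{active} if it starts with backlog at most $H$. In an active epoch at most $2H$ values arrive, every level is at most $2H$, and $4\eta\le\mu_j\le8\eta H\le1/2$. A round of an active epoch is \emph{fast} if its value arrives in the same block. It is \emph{slow} if its value arrives in a later block of the same epoch.

For an active epoch, let $p^\circ$ be its initial state, and let $\Sigma$ be the sum of the backlogs at its block ends. It has at most $\Sigma$ slow rounds. Which rounds are regular depends only on the delays, the shift, $U$, and the variables $\theta_W,V_W$. It does not depend on any sampled set.

\paragraph{Step 1: exceptional rounds.}
Call a round \emph{exceptional} unless it is regular and either fast or slow. There are four sources of such rounds.
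\begin{itemize}
\item Inactive epochs contain at most $\sum_{\text{epoch ends}}\sigma_t$ rounds.
\item At most $\sum_{\text{epoch ends}}\sigma_t$ values leave their epoch.
\item A round in a left half is irregular with probability at most $\lev(t)/(2H)\le(\sigma_{t-1}+1)/H$.
\item A right half has $U/2$ rounds and is used for listening with probability at most $\sigma_W/(2H)$.
\end{itemize}
By \eqref{eq:shift}, the expected number of exceptional rounds is $\Oh(D/H)$.

\paragraph{Step 2: the block updates.}
Let $p_j$ be the state in block $j$, and let $m_j$ values arrive during that block. Then $|Y_j|\le m_j\le\mu_j/(4\eta)$. By Lemma \ref{lem:sample}(a), the estimate $\ell_j=Y_j\phi_j$ meets the condition of Lemma \ref{lem:md}.

The sum $Y_j$ consists of the terms $f_t(P_j)$ for the regular fast rounds $t$ of the block, plus terms determined by the draws made before $(P_j,\phi_j)$. Lemma \ref{lem:sample}(b) gives
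\begin{equation}\label{eq:fast}
\E\big[p_j[\ell_j]-\ell_j(y^\star)\ \big|\ \text{earlier draws}\big]\ge\sum_{t\in\text{block }j\text{ regular and fast}}r_t(p_j).
\end{equation}

At least $(m_j-K)_+$ of the arriving values come from distinct rounds before the block. Their numbers $d_t-1$ sum to at least $(m_j-K)_+^2/2$. Hence $\sum_jm_j^2=\Oh(KT+D)=\Oh(KT)$. Lemma \ref{lem:sample}(d) and \eqref{eq:shift} now give
\begin{equation}\label{eq:fastvar}
\E\sum_j\|\ell_j\|_{p_j}^2=\Oh(n^2GKT),\qquad\E\sum_jK\mu_j=\Oh(\eta KT).
\end{equation}

Let $\Delta$ be the total distance that the state moves in the block updates of one epoch. Within the epoch $\sum_jm_j\le2H$. Lemmas \ref{lem:md} and \ref{lem:sample}(d) therefore imply
\begin{equation}\label{eq:drift}
\E[\Delta\mid\text{all draws before the first block, including the window draws}]=\Oh(\eta nGH).
\end{equation}

\paragraph{Step 3: the size of the listening update.}
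In this step and the next, condition on the shift and on the history before an active epoch. For a window with $s_W>0$, let $\mathcal N_W$ consist of the rounds before $W^+$ whose values arrive in $W^+$, excluding the rounds of $W^-$ with level above $\theta_W$. Put $\mathcal N_W=\emptyset$ if $s_W=0$.

If we listen in $W$, the excluded rounds and all rounds of $W^+$ play $\emptyset$. By normalization,
\begin{equation}\label{eq:YW}
Y_W=\sum_{t\in\mathcal N_W}f_t(S_t).
\end{equation}

We claim that $|\mathcal N_W|\le s_W$. All these values are outstanding at the end of $W^-$, so there are at most $\sigma_W$ of them. Let $t'$ be the last round of $W^-$ with level at most $\theta_W$. Every round of $\mathcal N_W$ is at most $t'$, and its value is outstanding after $t'$. So there are also at most $\sigma_{t'}\le\lev(t')\le\theta_W$ of them.

Let $\ell=\sum_W\omega_WY_W\phi_W$ and $Z=\sum_W\omega_W|\mathcal N_W|$. By Lemma \ref{lem:sample}(a), the components of $\ell$ are bounded by $8Z$, and for all $q,q'\in\mathcal P$,
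\begin{equation}\label{eq:ell}
\|\ell\|_q\le8\sqrt n\,Z,\qquad|q[\ell]-q'[\ell]|\le8nZ\|q-q'\| .
\end{equation}
There are at most $H/(2K)$ windows, and each adds at most $2HG^2$ to $Z$. Thus $8Z\le1/\eta$, as Lemma \ref{lem:md} requires.

Condition further on $U$ and the $\theta_W$. The sets $\mathcal N_W$ are disjoint, their values arrive within the epoch, and each $W^-$ ends at a block end. Hence $\sum_W|\mathcal N_W|\le\min\{2H,\Sigma\}$. The conditional mean of $Z$ is thus at most $G^2\min\{2H,\Sigma\}$. Its summands are conditionally independent, so its conditional variance is at most
\[
G^4\sum_{W:\,s_W>0}\frac{2H|\mathcal N_W|^2}{s_W}\le2G^4H\Sigma .
\]
Consequently,
\begin{equation}\label{eq:Z}
\E Z\le G^2\Sigma,\qquad\E Z^2\le4G^4H\Sigma .
\end{equation}

\paragraph{Step 4: the mean of the listening update.}
Condition on $U$ and on all $\theta_W,V_W$. This fixes $Z$. Let $\Gamma_W=p^\circ[\phi_W]-\phi_W(y^\star)$, which has mean zero and satisfies $|\Gamma_W|\le16n$. For a window in which we listen, consider the three kinds of terms in \eqref{eq:YW}.
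\begin{itemize}
\item If $t$ precedes $W$, then $S_t$ is independent of $(R_W,\phi_W)$, which has not been used yet. So $\E[f_t(S_t)\Gamma_W]=0$.
\item If $t\in W^-$ and $\lev(t)=\theta_W$, then $S_t=R_W$. Lemma \ref{lem:sample}(b) gives $\E[f_t(S_t)\Gamma_W]\ge r_t(p^\circ)$.
\item If $t\in W^-$ and $\lev(t)<\theta_W$, then $t$ is a regular round of some block $j$. Condition on the draws before that block, which determine $\Gamma_W$. By Lemma \ref{lem:sample}(c), the conditional mean of $f_t(S_t)$ is within $2\mu_j+2\|p_j-p^\circ\|$ of the constant $\Psi_t(p^\circ)$. Since $\E\Gamma_W=0$, \eqref{eq:drift} gives $|\E[f_t(S_t)\Gamma_W]|=\Oh(\eta n^2GH)$.
\end{itemize}
The update is applied at a state $p'$ with $\|p'-p^\circ\|\le\Delta$. By \eqref{eq:drift} and \eqref{eq:ell}, the conditional mean of $p'[\ell]-\ell(y^\star)$ is therefore at least
\[
\sum_W\omega_W\sum_{t\in\mathcal N_W\cap W^-:\ \lev(t)=\theta_W}r_t(p^\circ)\;-\;\Oh(\eta n^2GHZ).
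\]

Only slow rounds occur in this sum. For each slow round $t$, exactly one aligned interval $W$ with length in $\{2K,\dots,H\}$ has $t$ in its left half and the arrival of its value in its right half. The probability that $U=|W|$ and $\theta_W=\lev(t)$ is $1/(G_0G)$. In that case $1\le s_W\le2H$, and we listen with probability $s_W/(2H)$. So the expected weight of $t$ is exactly one. Averaging and using \eqref{eq:Z}, we obtain
\begin{equation}\label{eq:slow}
\E\big[p'[\ell]-\ell(y^\star)\big]\ge\sum_{t\text{ slow}}r_t(p^\circ)-\Oh(\eta n^2G^3H\Sigma).
\end{equation}

\paragraph{Step 5: summation.}
By \eqref{eq:shift}, the expected sum of $\Sigma$ over the epochs is at most $D/K$. Apply Lemma \ref{lem:md} to all the updates, and insert \eqref{eq:fast}, \eqref{eq:fastvar} and \eqref{eq:ell}--\eqref{eq:slow}. This gives
\begin{equation}\label{eq:sum}
\E\Big[\sum_{t\text{ regular and fast}}r_t(p_j)+\sum_{t\text{ slow}}r_t(p^\circ)\Big]
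\le\frac{3n^3}\eta+\Oh\Big(\eta n^2G^4\Big(KT+\frac{HD}K\Big)\Big),
\end{equation}
where $p_j$ and $p^\circ$ refer to the block and the epoch of $t$.

It remains to compare the left side with the regret. In a regular round, the conditional mean of $f_t(S_t)-h_t$ is at most $r_t(p_j)+2\mu_j$. If the round is slow, we also use $r_t(p_j)\le r_t(p^\circ)+2\Delta$. In an exceptional round $f_t(S_t)-h_t\le2$. If that round is slow, we use $f_t(S_t)-h_t\le r_t(p^\circ)+2$ instead.

By \eqref{eq:fastvar}, \eqref{eq:drift} and Step 1, these corrections have total expectation $\Oh(\eta KT+\eta nGHD/K+D/H)$. Adding them to \eqref{eq:sum} and using \eqref{eq:par} gives
\[
\E[\Reg_{\alpha,\beta}(T)]=\Oh(n^3G^2\Phi).\qquad\qed
\]

\section{Proof of Theorem \ref{thm:max}}

Use blocks of $d$ rounds, with virtual rounds appended at the end. Set $\eta=1/(24\sqrt{dT})$ and $\mu=12\eta d\le1/2$. Keep three initially uniform states, and assign block $j$ to the state numbered $j\bmod3$. Call its current value $p_j$. Draw $(P_j,\phi_j)\sim\textsc{Sample}(p_j,\mu)$ and play $P_j$ throughout block $j$. At the end of block $j+1$, apply $\textsc{Step}(Y_j\phi_j)$ to that state, where $Y_j$ is the sum of the values that arrived in blocks $j$ and $j+1$.

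Since $d_t\le d$, the sum $Y_j$ contains every value of block $j$. Its other terms come from blocks $j-1$ and $j+1$. Thus $|Y_j|\le3d$, and Lemma \ref{lem:md} applies to each state.

The state $p_i$ is a function of the draws in blocks up to $i-2$. Given the draws in blocks up to $j-1$, the draws in blocks $j$ and $j+1$ are therefore independent. By Lemma \ref{lem:sample}(b),
\[
\E\big[Y_j\big(p_j[\phi_j]-\phi_j(y^\star)\big)\big]\ge\E\sum_{t\in\text{block }j}r_t(p_j).
\]
Sum Lemma \ref{lem:md} over the three states, and use Lemma \ref{lem:sample}(c) and (d). This gives
\[
\E[\Reg_{\alpha,\beta}(T)]\le\frac{9n^3}\eta+\eta\lceil T/d\rceil\,(3d)^2\cdot96n^2\ln(1+n/\mu)+2\mu T
=\Oh\big(n^3\sqrt{dT}\log T\big).\qquad\qed
\]

\end{document}
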